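\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\def\gA{\mathcal{A}}
\def\gS{\mathcal{S}}
\def\sR{\mathbb{R}}
\def\one{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Finite-Step Convergence of Policy Mirror Descent\\ under General Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines when unregularized policy mirror descent (PMD) reaches an optimal policy in finitely many steps. Lin and Zhang \cite{lin} proved this for large step sizes or a cocoercive mirror map, and Li and Wei \cite{liwei} for constant step sizes and a decomposable mirror map. We remove these restrictions. For any strictly convex mirror map and any non-summable step sizes, PMD stops if and only if the gradients of the mirror map stay bounded along the run. With a constant step size $\eta$, advantage gap $\Delta$, horizon $H$, gradient bound $M$ and a unique optimal policy, it stops within $O\big(H\ln(2H/\Delta)+(H+C)M/(\eta\Delta)\big)$ steps. Here $C$ is doubly exponential in the number of actions, and we prove that such growth is unavoidable. For the Euclidean distance the worst-case number of steps is $\Theta\big(H\ln(H/\Delta)+H/(\eta\Delta)\big)$, and we find its exact leading constant as $\eta\to0$.
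\end{abstract}

\section{Introduction}
We consider exact PMD on a finite discounted Markov decision process (MDP). The convergence of its values is well understood: it is sublinear for constant step sizes and linear for suitably growing ones \cite{lan,xiao,johnson}. Convergence of the policies was studied for the KL divergence in \cite{khod}, and with vanishing regularization in \cite{homotopic}. For a general mirror map $h$ with $\norm{\nabla h}_\infty\le M$, Lin and Zhang \cite[Theorem 4.3]{lin} showed that PMD stops once a \emph{single} step size satisfies $\eta_k(\Delta-A_k)>4M$, where $A_k$ bounds the current error. This never happens for a constant step size $\eta\le4M/\Delta$. For such step sizes they assumed that $h$ is cocoercive and obtained termination without a bound on the time \cite[Theorem 4.5]{lin}. Liu et al.\ \cite{liu} gave an explicit bound for the Euclidean distance. The strongest result we know is due to Li and Wei \cite[Theorem 3.4]{liwei}. For a fixed decomposable map $h(p)=\sum_a\psi(p_a)$ with bounded $\psi'$ and a constant step size, they proved termination within $O(H^2/\Delta+H/(\eta\Delta))$ steps, where $H=1/(1-\gamma)$. They also showed that the policies need not converge for a non-decomposable map with unbounded gradient \cite{liwei2}. Outside MDPs, finite convergence to sharp solutions is known for decomposable maps \cite{azizian} and for the dual averaging form of mirror descent \cite{zhou}.

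These results leave open whether a bounded gradient alone forces termination. We prove that it does for every strictly convex $h$ whenever $\sum_k\eta_k=\infty$, and that this condition on the step sizes is necessary (Theorem \ref{thm:main} and Corollary \ref{cor:main}). Our criterion involves the \emph{sum} of the step sizes in place of a single one. Its constant is doubly exponential in the number of actions, and a lower bound of the same form holds (Theorem \ref{thm:lower}). For decomposable or cocoercive maps this constant disappears (Theorem \ref{thm:better}). In particular, the term $H^2/\Delta$ of \cite{liwei} improves to $H\ln(H/\Delta)$, which is optimal (Proposition \ref{prop:lower}).

\section{Preliminaries}
We write $\supp(p)$ for the support of a vector, $\one$ for the all-ones vector, $x_+=\max\{x,0\}$, and $\delta_b$ for the point mass at $b$.

\subsection{Notation of MDP}
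We use the conventions of \cite{xiao,lin}, so values are minimized. An MDP consists of finite sets $\gS$ and $\gA$ with $|\gA|\ge2$, transition probabilities $P(s'|s,a)$, costs $R_{s,a}\in[0,1]$ and a discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns to each state a point $\pi_s$ of the simplex $\Delta(\gA)$, and $P(\pi)$ is its transition matrix. Its value functions lie in $[0,H]$ and satisfy
\[
Q_{s,a}(\pi)=R_{s,a}+\gamma\sum_{s'}P(s'|s,a)V_{s'}(\pi),\qquad V_s(\pi)=\ip{Q_s(\pi)}{\pi_s}.
\]
The optimal values are $V^*$ and $Q^*$, and $\Pi^*=\{\pi:V(\pi)=V^*\}$.

\subsection{Policy Mirror Descent}
Let $h$ be convex and continuous on $\Delta(\gA)$, and let $D(p,q)=h(p)-h(q)-\ip{\nabla h(q)}{p-q}$. Given step sizes $\eta_k>0$, PMD chooses
\[
\pi_s^{(k+1)}\in\mathop{\arg\min}_{p\in\Delta(\gA)}\big\{\eta_k\ip{Q_s(\pi^{(k)})}{p}+D(p,\pi_s^{(k)})\big\},\qquad s\in\gS.
\]
Our only further standing assumption is that $h$ is differentiable at the iterates, so that the method is defined. This covers both cases of \cite[Theorem 4.3]{lin} and the Legendre maps of \cite{liwei,liwei2}. We abbreviate
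\begin{gather*}
\theta^k_s=\nabla h(\pi_s^{(k)}),\qquad Q^k=Q(\pi^{(k)}),\qquad e^k=V(\pi^{(k)})-V^*,\qquad A_k=\norm{e^k}_\infty,\\
T_{m,n}=\sum_{k=m}^{n-1}\eta_k,\qquad M_{m,n}=\max_{m\le k\le n,\ s\in\gS}\norm{\theta^k_s}_\infty,\qquad K^*=\inf\{k:\pi^{(k)}\in\Pi^*\}.
\end{gather*}
Thus $0\le Q^k_{s,a}-Q^*_{s,a}\le\gamma A_k$. If $h$ is $C^1$ on $\Delta(\gA)$ with $\norm{\nabla h}_\infty\le M$, we also put $\bar D=\max_{p,q}D(p,q)\le4M$.

The optimality condition of the update is
\begin{equation}\label{eq:opt}
\ip{\eta_kQ^k_s+\theta^{k+1}_s-\theta^k_s}{p-\pi_s^{(k+1)}}\ge0,\qquad\forall p\in\Delta(\gA).
\end{equation}
Equivalently,
\begin{equation}\label{eq:kkt}
\theta^{k+1}_{s,a}-\theta^{k+1}_{s,b}\le\theta^k_{s,a}-\theta^k_{s,b}-\eta_k(Q^k_{s,a}-Q^k_{s,b}),\qquad\forall a\in\supp(\pi_s^{(k+1)}),\ b\in\gA.
\end{equation}
The three-point identity
\begin{equation}\label{eq:three}
D(p,q')-D(p,q)=D(q,q')+\ip{\nabla h(q')-\nabla h(q)}{q-p}
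\end{equation}
and Eq.~\eqref{eq:opt} give the usual inequality
\begin{equation}\label{eq:descent}
D(p,\pi_s^{(k+1)})-D(p,\pi_s^{(k)})\le\eta_k\ip{Q^k_s}{p-\pi_s^{(k+1)}},\qquad\forall p\in\Delta(\gA).
\end{equation}

\section{Convergence of Value Function}
The estimates of this section are tools. They adapt the monotonicity and telescoping arguments of \cite{lan,xiao}.

\begin{prop}\label{prop:value}
The following hold for every $s\in\gS$.
\begin{enumerate}
\item $V_s(\pi^{(k+1)})\le\ip{Q^k_s}{\pi_s^{(k+1)}}\le V_s(\pi^{(k)})$. Hence $e^k$, $Q^k$ and $A_k$ are non-increasing.
\item $D(\pi_s^{(k)},\pi_s^{(j)})\le T_{k,j}A_k$ for $j\ge k$.
\item If $\sum_k\eta_k=\infty$, then $A_k\to0$.
\item If $h$ is $C^1$ on $\Delta(\gA)$ and $\{\eta_k\}$ is non-increasing, then $\sum_{k\ge m}\eta_ke^k_s\le H\bar D+\gamma^m\eta_0H^2$.
\end{enumerate}
\end{prop}
\begin{proof}
1. The right inequality is Eq.~\eqref{eq:descent} with $p=\pi_s^{(k)}$. By policy improvement it implies $V(\pi^{(k+1)})\le V(\pi^{(k)})$. Thus $Q^{k+1}\le Q^k$, which gives the left inequality.

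2. For $i\ge k$ we have $\ip{Q^i_s}{\pi_s^{(k)}}\le V_s(\pi^{(k)})$ and $\ip{Q^i_s}{\pi_s^{(i+1)}}\ge V^*_s$. Sum Eq.~\eqref{eq:descent} over $k\le i<j$ with $p=\pi_s^{(k)}$.

3. Fix $\pi^*\in\Pi^*$ and let $D^k_s=D(\pi^*_s,\pi_s^{(k)})$. Part 1 and Eq.~\eqref{eq:descent} give, entrywise,
\begin{equation}\label{eq:rec}
\eta_ke^{k+1}\le\gamma\eta_kP(\pi^*)e^k+D^k-D^{k+1}.
\end{equation}
Summing and using monotonicity, we get $A_n\le\gamma A_m+\norm{D^m}_\infty/T_{m,n}$. Letting $n\to\infty$ and then $m\to\infty$ gives $\lim A_k\le\gamma\lim A_k$.

4. Fix $l\ge1$ and put $S_m=\norm{\sum_{k=m}^{m+l-1}\eta_ke^k}_\infty$. Since $\eta_{k+1}\le\eta_k$, Eq.~\eqref{eq:rec} gives $S_{m+1}\le\gamma S_m+\bar D$. Also $S_0\le\eta_0H+S_1$, so $S_0\le\eta_0H^2+H\bar D$. Hence $S_m\le H\bar D+\gamma^m\eta_0H^2$. Let $l\to\infty$.
\end{proof}

\section{Finite-Step Convergence of Policy}

\begin{defn}[following \cite{khod,lin}]
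Let $\Delta_{s,a}=Q^*_{s,a}-V^*_s$ and $\gA^*_s=\{a:\Delta_{s,a}=0\}$. The gap $\Delta$ is the smallest positive $\Delta_{s,a}$. We assume that one exists, since otherwise every policy is optimal.
\end{defn}

Put $g^k_s=\sum_a\Delta_{s,a}\pi^{(k)}_{s,a}$. Since $e^k=g^k+\gamma P(\pi^{(k)})e^k$, we have
\begin{equation}\label{eq:g}
\Delta\sum_{a\notin\gA^*_s}\pi^{(k)}_{s,a}\le g^k_s\le A_k\ \text{ for all }s,\qquad A_k\le Hg^k_s\ \text{ whenever }e^k_s=A_k.
\end{equation}
With $k_0=\lceil H\ln(H/\Delta)\rceil$, part 4 of Proposition \ref{prop:value} gives, under its hypotheses,
\begin{equation}\label{eq:tail}
\sum_{k\ge k_0}\eta_ke^k_s\le H(\bar D+\eta_0\Delta).
\end{equation}

\begin{thm}\label{thm:main}
Consider PMD with arbitrary positive step sizes, and let $C_N=(192N|\gA|^2)^{2^{|\gA|-2}}$.
\begin{enumerate}
\item Suppose the optimal policy is unique. If $A_m\le\Delta/2$ and $\Delta\,T_{m,n}>C_1M_{m,n}$, then $\pi^{(n)}\in\Pi^*$.
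\item Suppose $h$ is strictly convex on $\Delta(\gA)$, and let $M>0$. There is $\kappa>0$, depending only on $h,M,|\gS|,|\gA|,\gamma$, such that the following holds. If $A_m\le\kappa\Delta$, $M_{m,n}\le M$ and $\Delta\,T_{m,n}>C_{|\gS|}M$, then $\pi^{(n)}\in\Pi^*$.
\item In either case, if $\sum_k\eta_k=\infty$, then
\[
K^*<\infty\quad\Longleftrightarrow\quad\sup_{k,s}\norm{\nabla h(\pi_s^{(k)})}_\infty<\infty,
\]
and the iterates are constant from $K^*$ on.
\end{enumerate}
\end{thm}

The difficulty is that Eq.~\eqref{eq:kkt} pushes the dual coordinate of a suboptimal action down only while that action is in the support. For a non-decomposable $h$ the coordinate can jump back up when the action leaves. Suboptimal actions may therefore take turns, and the inequalities do not telescope. We measure progress by the convex hull of the future dual iterates instead.

The idea of following the hull of a tail comes from the theory of self-contracted curves \cite{manselli,daniilidis}. We need the following inequality, which holds for arbitrary polygonal curves.

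\begin{lem}\label{lem:hull}
Let $z^0,\dots,z^K\in\sR^d$, $\ell=\sum_k\norm{z^k-z^{k-1}}_1$ and $\varrho=\max_{j,k}\norm{z^j-z^k}_\infty$. For a nonempty compact convex subset $U$ of the probability simplex of $\sR^d$, define
\[
\sigma_k(u)=\max_{j\le k}\ip{u}{z^j},\qquad\Lambda(U)=\sum_{k=1}^K\max_{u\in U}\big(\sigma_k(u)-\sigma_{k-1}(u)\big).
\]
If $\dim U\le n$, then for every $\epsilon\in(0,1]$,
\[
\Lambda(U)\le\epsilon\ell+(12d/\epsilon)^{2^n-1}\varrho.
\]
\end{lem}
\begin{proof}
We use induction on $n$. If $U$ is a point, the sum telescopes and is at most $\varrho$. Otherwise let $J=\lceil4/\epsilon\rceil$. A \emph{slice} is a nonempty set $U\cap\{u_c=j/J\}$, where $j\in\{0,\dots,J\}$ and the coordinate $u_c$ is not constant on $U$. There are at most $6d/\epsilon$ slices, each of dimension at most $n-1$. We claim that
\begin{equation}\label{eq:slice}
\Lambda(U)\le\frac{2\ell}{J}+\varrho+\sum_{\text{slices }U'}\Lambda(U').
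\end{equation}
The induction hypothesis with $\epsilon^2/(12d)$ in place of $\epsilon$ bounds the last sum by $\frac12\epsilon\ell+\frac12(12d/\epsilon)^{2^n-1}\varrho$. So the claim proves the lemma.

\emph{Interpolation.} Define $(y_t,\varsigma_t)$ for $t\in[0,2K]$ as follows. On $[2k-2,2k-1]$, the point $y_t$ moves linearly from $z^{k-1}$ to $z^k$ and $\varsigma_t=\sigma_{k-1}$. On $[2k-1,2k]$, we keep $y_t=z^k$ and the convex function $\varsigma_t$ moves linearly from $\sigma_{k-1}$ to $\sigma_k$. Note that $\dot\varsigma_t\ge0$. For $\delta>0$ let
\[
F_t(u)=\ip{u}{y_t}-\varsigma_t(u)-\delta\norm{u}_2^2,\qquad\mu(t)=\max_{u\in U}F_t(u).
\]
The maximizer $u_t$ is unique by strict concavity, hence continuous in $t$. On each unit interval $F_t$ is affine in $t$. So $\mu$ is convex there with the continuous subgradient $\dot F_t(u_t)$, and
\begin{equation}\label{eq:env}
\dot\mu(t)=\ip{u_t}{\dot y_t}-\dot\varsigma_t(u_t).
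\end{equation}
Let $c_k=\max_{u\in U}(\ip{u}{z^k}-\sigma_{k-1}(u))$, so that $\Lambda(U)=\sum_k(c_k)_+$. We have $\mu(2k-1)\ge c_k-\delta$ and $\mu(2k)\le\min\{c_k,0\}$. Therefore
\begin{equation}\label{eq:gain}
\int_0^{2K}\dot\varsigma_t(u_t)\,dt=\sum_k\big(\mu(2k-1)-\mu(2k)\big)\ge\Lambda(U)-K\delta.
\end{equation}

\emph{Phases.} Put $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which some coordinate $c$ satisfies both $Ju_{t,c}\in\mathbb{Z}$ and $|u_{t,c}-u_{t_i,c}|\ge1/J$. If there is none, put $t_{i+1}=2K$. By uniform continuity we reach $2K$ after finitely many phases. By the intermediate value theorem, $\norm{u_t-u_{t_i}}_\infty\le2/J$ on $[t_i,t_{i+1}]$.

Fix a phase and let $v=u_{t_i}$. Then $\mu(t_{i+1})-\mu(t_i)\ge F_{t_{i+1}}(v)-F_{t_i}(v)$, so Eq.~\eqref{eq:env} gives
\[
\int_{t_i}^{t_{i+1}}\dot\varsigma_t(u_t)\,dt\le\int_{t_i}^{t_{i+1}}\ip{u_t-v}{\dot y_t}\,dt+\int_{t_i}^{t_{i+1}}\dot\varsigma_t(v)\,dt.
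\]
The first integrals on the right add up to at most $2\ell/J$. For $i=0$ the second integral is at most $\varrho$. For $i\ge1$ the point $v$ lies in a slice, so $\dot\varsigma_t(v)\le\sum_{U'}\max_{U'}\dot\varsigma_t$. Finally, $\int_0^{2K}\max_{U'}\dot\varsigma_t\,dt=\Lambda(U')$. Summing over the phases, using Eq.~\eqref{eq:gain} and letting $\delta\to0$ proves Eq.~\eqref{eq:slice}.
\end{proof}

We now apply this inequality to the dual iterates of one state.

\begin{lem}\label{lem:state}
Let $m<n$, $N\ge1$ and $A_m\le\Delta/2$. Fix a state $s$ and an action $b\in\gA^*_s$ that lies in $\supp(\pi_s^{(k)})$ for all $m\le k\le n$. Let $\bar p^k$ be obtained from $\pi_s^{(k)}$ by moving all mass outside $\gA^*_s$ to $b$. Suppose that $I\subseteq\{m+1,\dots,n\}$ satisfies $\sum_{k\in I}\eta_{k-1}\ge T_{m,n}/N$, and that every $k\in I$ satisfies $g^k_s>0$ and
\begin{equation}\label{eq:fejer}
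\ip{Q^i_s}{\bar p^k-\pi_s^{(i+1)}}\le g^k_s/C_N,\qquad k\le i<n.
\end{equation}
Then $\Delta\,T_{m,n}\le C_NM_{m,n}$.
\end{lem}
\begin{proof}
Write $T=T_{m,n}$ and $d=|\gA\setminus\gA^*_s|$. Define $z^m,\dots,z^n\in\sR^d$ by
\[
z^k_a=\frac{\theta^k_{s,a}-\theta^k_{s,b}}{\Delta_{s,a}}-\frac{T_{m,k}}{C_N},\qquad a\notin\gA^*_s.
\]
Their $\ell_\infty$-diameter satisfies $\varrho\le4M_{m,n}/\Delta+T/C_N$. For $k\ge m$ we have $(Q^k_{s,a}-Q^k_{s,b})/\Delta_{s,a}\in[\frac12,\frac32]$. Applying Eq.~\eqref{eq:kkt} to the pairs $(b,a)$ and $(a,b)$ gives
\begin{equation}\label{eq:speed}
z^{k-1}_a-z^k_a\le2\eta_{k-1}\ \text{ for all }a,\qquad z^{k-1}_a-z^k_a\ge\eta_{k-1}/2\ \text{ if }\pi^{(k)}_{s,a}>0.
\end{equation}
Each coordinate thus falls by at most $2T$ in total, and so rises by at most $2T+\varrho$ in total. The $\ell_1$-length of the sequence is therefore at most $d(4T+\varrho)$.

For $k\in I$, define a probability vector by $u^k_a=\Delta_{s,a}\pi^{(k)}_{s,a}/g^k_s$. For $k\le j\le n$, Eqs.~\eqref{eq:three}, \eqref{eq:descent} and \eqref{eq:fejer} give
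\[
\ip{u^k}{z^j-z^k}=\frac{\ip{\theta^j_s-\theta^k_s}{\pi_s^{(k)}-\bar p^k}}{g^k_s}-\frac{T_{k,j}}{C_N}\le\frac{D(\bar p^k,\pi_s^{(j)})-D(\bar p^k,\pi_s^{(k)})}{g^k_s}-\frac{T_{k,j}}{C_N}\le0.
\]
With Eq.~\eqref{eq:speed}, this shows $\ip{u^k}{z^{k-1}}\ge\max_{k\le j\le n}\ip{u^k}{z^j}+\eta_{k-1}/2$.

Apply Lemma \ref{lem:hull} to the reversed sequence $z^n,\dots,z^m$, with $U$ the whole simplex and $\epsilon=1/(16Nd)$. Writing $X=192Nd^2$, we obtain
\[
\frac{T}{2N}\le\Lambda(U)\le\frac{4T+\varrho}{16N}+X^{2^{d-1}-1}\varrho.
\]
Since $d\le|\gA|-1$, it follows that
\[
T\le5NX^{2^{d-1}-1}\varrho\le\frac{C_N\varrho}{8}\le\frac{C_NM_{m,n}}{2\Delta}+\frac T8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1. Suppose $\pi^{(n)}\notin\Pi^*$. Choose $s$ with $g^n_s>0$, and let $\gA^*_s=\{b\}$. For $k\ge m$, Eq.~\eqref{eq:g} gives $\pi^{(k)}_{s,b}\ge1/2$, and $b$ is the only minimizer of $Q^k_s$. If $\pi_s^{(k)}=\delta_b$ for some $k\ge m$, part 1 of Proposition \ref{prop:value} forces $\pi_s^{(k+1)}=\delta_b$. Hence $g^k_s>0$ for all $m\le k\le n$. Since $\bar p^k=\delta_b$, the left side of Eq.~\eqref{eq:fejer} is nonpositive. Lemma \ref{lem:state} with $N=1$ and $I=\{m+1,\dots,n\}$ gives a contradiction.

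2. Put $C=C_{|\gS|}$, $r=1/(2HC)$ and
\[
\omega=\min_{p,q\in\Delta(\gA),\ \norm{p-q}_1\ge r}\Big\{h(p)+h(q)-2h\Big(\frac{p+q}2\Big)\Big\},\qquad\kappa=\min\Big\{\frac r2,\frac{\omega}{4CM}\Big\}.
\]
Strict convexity and compactness give $\omega>0$. The gradient inequality at $q$, evaluated at $(p+q)/2$, shows that $D(p,q)\ge\omega$ whenever $\norm{p-q}_1\ge r$.

Suppose $\pi^{(n)}\notin\Pi^*$. Then no earlier iterate is optimal, so we may take $n$ minimal with $\Delta T_{m,n}>CM$. Apply Eq.~\eqref{eq:kkt} to a suboptimal action used by $\pi^{(n)}$ and an optimal action of the same state. This gives $\eta_{n-1}\Delta/2\le4M$, and hence $\Delta T_{m,n}\le2CM$. By part 2 of Proposition \ref{prop:value}, $D(\pi_s^{(k)},\pi_s^{(j)})\le2CM\kappa<\omega$ for $m\le k\le j\le n$. Thus
\begin{equation}\label{eq:close}
\norm{\pi_s^{(k)}-\pi_s^{(j)}}_1<r,\qquad\forall s\in\gS,\ m\le k\le j\le n.
\end{equation}

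By the pigeonhole principle there is a state $s$ for which $I=\{m<k\le n:e^k_s=A_k\}$ satisfies $\sum_{k\in I}\eta_{k-1}\ge T_{m,n}/|\gS|$. By Eq.~\eqref{eq:g}, we have $0<A_k\le Hg^k_s$ for $k\in I$, and $\pi_s^{(k)}$ has mass at most $r/2$ outside $\gA^*_s$ for all $k\ge m$. Let $b$ be a most likely action of $\pi_s^{(m)}$. Its mass is at least $1/|\gA|>r$. So $b$ is optimal, and by Eq.~\eqref{eq:close} it stays in the support up to time $n$.

For $k\in I$ and $k\le i<n$ we have $\norm{\bar p^k-\pi_s^{(i+1)}}_1\le2r$. Since $\bar p^k$ minimizes $\ip{Q^*_s}{\cdot}$,
\[
\ip{Q^i_s}{\bar p^k-\pi_s^{(i+1)}}\le\ip{Q^i_s-Q^*_s}{\bar p^k-\pi_s^{(i+1)}}\le2rA_k\le g^k_s/C.
\]
Lemma \ref{lem:state} with $N=|\gS|$ gives a contradiction.

3. We have $A_k\to0$ by Proposition \ref{prop:value}. If the gradients are bounded, part 1 or part 2 therefore applies for some $m<n$. Conversely, suppose $K^*<\infty$. All later iterates are optimal, and $D(\pi_s^{(K^*)},\pi_s^{(j)})=0$ for $j\ge K^*$ by part 2 of Proposition \ref{prop:value}. In either case they equal $\pi^{(K^*)}$, so only finitely many gradients occur.
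\end{proof}

\begin{cor}\label{cor:main}
Let $h$ be strictly convex and $C^1$ on $\Delta(\gA)$, with $\norm{\nabla h}_\infty\le M$. Then PMD stops on every MDP with action set $\gA$, from every initial policy, if and only if $\sum_k\eta_k=\infty$. For a constant step size $\eta$,
\[
K^*\le H\ln\frac H\Delta+\frac H\kappa+3+\frac{H\bar D/\kappa+CM}{\eta\Delta},
\]
where $C=C_{|\gS|}$ and $\kappa$ is as in Theorem \ref{thm:main}. If the optimal policy is unique, one may take $C=C_1$ and $\kappa=1/2$, and the bound does not need strict convexity.
\end{cor}
\begin{proof}
Sufficiency is part 3 of the theorem. For necessity, take one state with costs $(0,\Delta,\dots,\Delta)$ and the uniform initial policy. If PMD reaches the optimal policy $\delta_b$, then $0<D(\pi^{(0)},\delta_b)\le H\Delta\sum_k\eta_k$ by part 2 of Proposition \ref{prop:value}. For summable step sizes this fails when $\Delta$ is small.

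For the bound, Eq.~\eqref{eq:tail} and monotonicity give $A_m\le\kappa\Delta$ at $m=k_0+\lceil\frac H\kappa(1+\frac{\bar D}{\eta\Delta})\rceil$. Another $\lfloor CM/(\eta\Delta)\rfloor+1$ steps suffice.
\end{proof}

\begin{remark}
We comment on the scope of Theorem \ref{thm:main}.
\begin{itemize}
\item It also extends the second case of \cite[Theorem 4.3]{lin}, where the dual iterates diverge because $h$ is steep on the whole boundary. With a unique optimal policy and non-summable steps, every run that does not stop satisfies $M_{m,n}\ge\Delta T_{m,n}/C_1$ for large $m$ and all $n>m$. No assumption on the boundary behavior of $h$ is needed.
\item When one step size alone is large, the criterion of \cite{lin} remains available and has a better constant.
\item With several optimal policies, $\kappa$ depends on the modulus of convexity of $h$. We do not know whether this dependence, or that of $C_{|\gS|}$ on $|\gS|$, is necessary.
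\end{itemize}
\end{remark}

Section \ref{sec:hard} shows that $C_1$ must be doubly exponential in general. For the two classes of mirror maps studied earlier, we can remove it.

\begin{thm}\label{thm:better}
\leavevmode
\begin{enumerate}
\item Let $h(p)=\sum_a\psi(p_a)$ with $\psi$ strictly convex and $C^1$ on $[0,1]$, and let $W=\psi'(1)-\psi'(0)$. Then $\pi^{(n)}\in\Pi^*$ whenever $\sum_{k=m}^{n-1}\eta_k(\Delta-\gamma A_k)\ge2W$ for some $m<n$. For a constant step size $\eta$,
\[
K^*\le H\ln\frac H\Delta+H+1+\frac{2W+\gamma H\bar D}{\eta\Delta}.
\]
\item Let $h$ be $C^1$ and $L$-cocoercive, that is, $\ip{\nabla h(p)-\nabla h(q)}{p-q}\ge\frac1L\norm{\nabla h(p)-\nabla h(q)}_\infty^2$ on $\Delta(\gA)$. Then $\pi^{(n)}\in\Pi^*$ whenever $A_m\le\Delta/2$ and $\Delta\,T_{m,n}\ge8L$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Suppose $g^n_s>0$ and $m<n$. For $b\in\gA^*_s$ write $E^k_b=Q^k_{s,b}-Q^*_{s,b}$. We show that some $b\in\gA^*_s$ satisfies
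\begin{equation}\label{eq:sep}
\sum_{k=m}^{n-1}\eta_k(\Delta-E^k_b)<2W.
\end{equation}
We use a dual gap like that of \cite[Lemma 3.2]{liwei}, but we do not wait for the error to become small. Let $\xi_k=\max_{a\notin\gA^*_s}\theta^k_{s,a}-\theta^k_{s,b}$, so that $\xi_k\le W$ and $\xi_n>-W$. If $g^{k+1}_s>0$, the maximum defining $\xi_{k+1}$ is attained in the support, and Eq.~\eqref{eq:kkt} gives $\xi_{k+1}\le\xi_k-\eta_k(\Delta-E^k_b)$. Let $j\ge m$ be minimal such that $g^k_s>0$ for all $j<k\le n$. Then $\sum_{k=j}^{n-1}\eta_k(\Delta-E^k_b)<2W$ for every $b\in\gA^*_s$. This settles the case $j=m$.

If $j>m$, then $g^j_s=0<g^{j+1}_s$. At step $j$ some suboptimal action $a$ gains mass and some optimal action $b$ loses mass. As $\psi'$ is increasing, Eq.~\eqref{eq:kkt} gives $Q^j_{s,a}\le Q^j_{s,b}$, so $E^j_b\ge\Delta$. By monotonicity $E^k_b\ge\Delta$ for all $k\le j$. The terms of Eq.~\eqref{eq:sep} with $k<j$ are then nonpositive, which proves it for this $b$.

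The first assertion follows from $E^k_b\le\gamma A_k$. For the second, take $m=k_0$. Since $E^k_b=\gamma\sum_{s'}P(s'|s,b)e^k_{s'}$, Eqs.~\eqref{eq:tail} and \eqref{eq:sep} give $(n-k_0)\eta\Delta<2W+\gamma H(\bar D+\eta\Delta)$. Now use $\gamma H=H-1$.

2. Let $k\ge m$ with $A_{k+1}>0$, and choose $s$ with $e^{k+1}_s=A_{k+1}$. By Eq.~\eqref{eq:g}, $\pi_s^{(k+1)}$ uses a suboptimal action. Hence Eq.~\eqref{eq:kkt} gives $\norm{\theta^{k+1}_s-\theta^k_s}_\infty\ge\eta_k\Delta/4$. As in \cite[Theorem 4.5]{lin}, combine cocoercivity with Eq.~\eqref{eq:opt} at $p=\pi_s^{(k)}$. With part 1 of Proposition \ref{prop:value}, this yields
\[
\frac{\eta_k\Delta^2}{16L}\le\ip{Q^k_s}{\pi_s^{(k)}-\pi_s^{(k+1)}}\le e^k_s-e^{k+1}_s\le A_k-A_{k+1}.
\]
If $A_n>0$, summing gives $T_{m,n}\Delta^2/(16L)<\Delta/2$, a contradiction.
\end{proof}

\subsection{The Worst Case for the Euclidean Distance}
Both main terms in part 1 of Theorem \ref{thm:better} are needed. The second example below is a chain of the kind used for the lower bound in \cite{johnson}.

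\begin{prop}\label{prop:lower}
Let $h$ be as in part 1 of Theorem \ref{thm:better}, with $\gA=\{a,b\}$. Let $0<\gamma<1$ and $0<\Delta\le1$, and start from the policy that always plays $a$. There are two MDPs with gap at least $\Delta$ such that, for all step sizes, termination requires $\Delta\,T_{0,K^*}\ge(H+1)W$ on the first and $K^*\ge\gamma H\ln(H/\Delta)$ on the second.
\end{prop}
\begin{proof}
The first MDP has a state $s$ and a cost-free absorbing state. At $s$, action $a$ costs $\Delta$ and leads to absorption, while $b$ is free and stays at $s$. With $x_k=\pi^{(k)}_{s,a}$,
\[
V_s(\pi^{(k)})=\frac{\Delta x_k}{1-\gamma+\gamma x_k},\qquad Q^k_{s,a}-Q^k_{s,b}=\frac{\Delta}{1+\gamma Hx_k}.
\]
In particular $x_k$ is non-increasing. Let $\chi(x)=\psi'(x)-\psi'(1-x)$. By Eq.~\eqref{eq:kkt} if $x_{k+1}<1$, and trivially otherwise,
\[
\eta_k\Delta\ge(1+\gamma Hx_k)\big(\chi(x_k)-\chi(x_{k+1})\big)\ge\int_{x_{k+1}}^{x_k}(1+\gamma Hx)\,d\chi(x).
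\]
Since $\chi(1)=-\chi(0)=W$ and $\int_0^1\chi(x)\,dx=0$, summing gives $\Delta T_{0,K^*}\ge(2+\gamma H)W=(H+1)W$.

The second MDP has decision states $0,\dots,n$, where $n=\lfloor\ln(H/\Delta)/\ln(1/\gamma)\rfloor$. At state $i$, action $a$ costs $\gamma^i$ and leads to an absorbing state that costs $\gamma^i$ per step. Action $b$ is free and leads to $i-1$, where $-1$ is absorbing and free. The gap at $i$ is $H\gamma^i\ge\Delta$. For $i\ge1$, as long as state $i-1$ plays $a$, both actions at $i$ have value $H\gamma^i$, so the policy at $i$ does not move. By induction, $\pi^{(k)}$ plays $a$ at all $i\ge k$. Hence $K^*\ge n+1\ge\gamma H\ln(H/\Delta)$.
\end{proof}

For $h(p)=\frac12\norm p_2^2$ we have $W=\bar D=1$. Taking the supremum over all initial policies and all MDPs with discount factor $\gamma$ and gap at least $\Delta$, where $\Delta\le1$, we get
\begin{equation}\label{eq:euclid}
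\max\Big\{\frac{H+1}{\eta\Delta},\ \gamma H\ln\frac H\Delta\Big\}\le\sup K^*\le\frac{H+1}{\eta\Delta}+H\ln\frac H\Delta+H+1.
\end{equation}
For $\gamma\ge1/2$ the two sides agree up to an absolute factor, for every $\eta$. Their ratio tends to $1$ as $\eta\to0$.

\subsection{Application to Other Divergences}
\begin{enumerate}
\item \emph{Tsallis divergence with $q>1$.} Here $\psi(x)=x^q/(q-1)$ and $W=q/(q-1)$. The maximum of $D(\cdot,p)$ is attained at a vertex, and $D(\delta_b,p)=\frac1{q-1}+\sum_ap_a^q-Wp_b^{q-1}\le W$. So Eq.~\eqref{eq:euclid} holds with $(H+1)W/(\eta\Delta)$ in place of $(H+1)/(\eta\Delta)$.
\item \emph{Squared $\ell_q$ norm with $1<q<2$.} The map $h(p)=\frac12\norm p_q^2$ is neither decomposable nor cocoercive, so \cite{lin,liwei} do not cover small step sizes. Corollary \ref{cor:main} applies with $M=1$. For example, PMD stops on every MDP with $\eta_k=1/(k+1)$.
\end{enumerate}
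Table \ref{tab} collects the bounds for a constant step size.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Mirror map ($C^1$ on the simplex) & Earlier result & This note\\
\midrule
Decomposable & $O(H^2/\Delta+H/(\eta\Delta))$ \cite{liwei} & $(2W+\gamma H\bar D)/(\eta\Delta)$\\
$L$-cocoercive & finite, no bound \cite{lin} & $(2H\bar D+8L)/(\eta\Delta)$\\
Convex, unique optimal policy & needs $\eta\Delta>4M$ \cite{lin} & $(2H\bar D+C_1M)/(\eta\Delta)$\\
Strictly convex & needs $\eta\Delta>4M$ \cite{lin} & $(H\bar D/\kappa+C_{|\gS|}M)/(\eta\Delta)+H/\kappa$\\
\bottomrule
\end{tabular}
\caption{Bounds on $K^*$ for a constant step size. Add $H\ln(H/\Delta)+2H+3$ to the last column.}\label{tab}
\end{table}

\section{A Hard Mirror Map}\label{sec:hard}
We close by showing that suboptimal actions can take turns for a doubly exponential time, even in a bandit.

\begin{thm}\label{thm:lower}
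Let $n\ge1$ and $|\gA|\ge200n+1$. There is $c_n>0$ with the following property. For all $M,\eta>0$ and $\Delta\in(0,1]$ with $\eta\Delta\le c_nM$, there is a $C^\infty$ map $h$, strongly convex with $\norm{\nabla h}_\infty\le M$ on $\Delta(\gA)$, such that
\[
K^*>2^{2^n}\frac{M}{\eta\Delta}
\]
for PMD with step size $\eta$ and uniform initial policy on the one-state MDP with costs $(\Delta,\dots,\Delta,0)$.
\end{thm}
\begin{proof}
We first construct the dual iterates and then a mirror map that produces them.

\emph{Step 1: a positive function with very small drift.} Let $\lambda_i=2^{-2^i-i}$, $\alpha_i=2^{2-i}$ and $\beta_i=2\lambda_i$. Then $\sum_{i\ge0}(\alpha_i+\beta_i)\le10$ and $\beta_i^2/(2\alpha_i)=\lambda_{i+1}$. We choose $\nu_0,\nu_1,\ldots>0$ so that, for every $j\ge0$,
\[
f_j(t):=\lambda_jt+\sum_{i<j}\frac{\alpha_i(1-\cos\nu_it)+\beta_i\sin\nu_it}{\nu_i}\ge\frac12,\qquad\forall t\ge1.
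\]
This holds for $f_0(t)=t/2$. Suppose it holds for $f_j$, and let $\varphi(\tau)=\alpha_j(1-\cos\tau)+\beta_j\sin\tau+\lambda_{j+1}\tau$. On $[0,\pi/2]$ we have $\varphi(\tau)\ge\beta_j\sin\tau\ge\lambda_j\tau$. The periodic part of $\varphi$ is at least $\alpha_j-(\alpha_j^2+\beta_j^2)^{1/2}\ge-\lambda_{j+1}$, so $\varphi(\tau)\ge\lambda_{j+1}/2$ for $\tau\ge\pi/2$. Therefore
\[
f_{j+1}(t)=f_j(t)-\lambda_jt+\frac{\varphi(\nu_jt)}{\nu_j}\ge\min\Big\{f_j(t),\ f_j(t)-\lambda_jt+\frac{\lambda_{j+1}}{2\nu_j}\Big\}.
\]
Since $f_j(t)-\lambda_jt$ is bounded, a small $\nu_j$ completes the induction.

\emph{Step 2: a slowly sinking sequence.} Define $y(t),w(t)\in\sR^{2n}$ by their planar blocks, for $0\le i<n$:
\[
y_i(t)=\nu_i^{-1}(\cos\nu_it,\sin\nu_it),\qquad w_i(t)=\alpha_i(\cos\nu_it,\sin\nu_it)+\beta_i(\sin\nu_it,-\cos\nu_it).
\]
Then $\ip{w(l)}{y(l)-y(l+t)}=f_n(t)-\lambda_nt$ and $\norm{w(l)}_1\le15$. For each integer $l\ge0$, choose a probability vector $u_l=(u^+,u^-)\in\sR^{4n}$ with $u^+-u^-=w(l)/15$. Put $Y_l=45(y(l),-y(l))-3\lambda_nl\one$. Then
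\begin{equation}\label{eq:Y}
\norm{Y_{l+1}-Y_l}_\infty\le46,\qquad\ip{u_l}{Y_l-Y_{l'}}=3f_n(l'-l)\ge\tfrac32\quad(l'>l).
\end{equation}

\emph{Step 3: fifty groups of actions take turns.} For $l\ge0$ and $0\le i\le49$, set
\[
Z_{50l+i}=\Big(1-\frac i{49}\Big)(Y_l-\one)+\frac i{49}Y_{l+1}.
\]
We have $Z_{50l}=Z_{50l-1}-\one$ for $l\ge1$. Eq.~\eqref{eq:Y} gives $Z_{j+1}\ge Z_j-\one$ for all $j$. It also gives $\ip{u_l}{Z_{50l}-Z_j}>0$ for $j>50l$. Indeed, such a $Z_j$ is a convex combination of $Z_{50l}$ and points $Y_{l'}$ or $Y_{l'}-\one$ with $l'>l$, and the weight of $Z_{50l}$ is less than one.

Let $d=|\gA|-1$ and $z^k=(Z_k,Z_{k+1},\dots,Z_{k+49},0,\dots,0)\in\sR^d$. For $k\ge1$, exactly one block of $z^k$ has an index of the form $50l$. Let $v^k$ equal $u_l$ on that block and zero elsewhere. Let $v^0=\one/d$, and note that $\ip{\one}{z^k-z^{k+1}}=\ip{\one}{Z_k-Z_{k+50}}=12n\lambda_n>0$. We conclude that
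\begin{align}
&z^{k+1}\ge z^k-\one,\ \text{ with equality on }\supp(v^{k+1}),\label{eq:dyn}\\
&\ip{v^k}{z^k-z^j}>0\ \text{ for all }j>k\ge0.\label{eq:expose}
\end{align}
Moreover $\norm{z^k}_\infty\le B+\lambda_nk/16$, where $B$ depends only on $n$.

\emph{Step 4: the mirror map.} Let $K=\lceil M/(\lambda_n\eta\Delta)\rceil$. Let $\zeta>0$ be the minimum of the left side of Eq.~\eqref{eq:expose} over $0\le k<j\le K$. For $\rho\in(0,1)$ put
\[
\epsilon_k=\frac{d}{d+1}\rho^k,\qquad x^k=\epsilon_kv^k,\qquad\phi_k(x)=\ip{z^k}{x}-\zeta\epsilon_k.
\]
For distinct $j,k\le K$,
\[
\phi_k(x^k)-\phi_j(x^k)=\epsilon_k\big(\ip{v^k}{z^k-z^j}-\zeta\big)+\zeta\epsilon_j.
\]
This is positive for $j>k$. For $j<k$ we have $\epsilon_j\ge\epsilon_k/\rho$, so it is positive as well once $\rho$ is small. Hence, for small $\delta\in(0,1/4]$, the strongly convex function
\[
\max_{0\le k\le K}\big\{\phi_k(x)+\delta\norm{x-x^k}_2^2\big\}
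\]
equals its $k$th piece near $x^k$. Convolve it with an even smooth probability density of sufficiently small support. This changes a quadratic only by a constant. We obtain a smooth strongly convex $F$ with $\nabla F(x^k)=z^k$ and $\norm{\nabla F}_\infty\le\max_{k\le K}\norm{z^k}_\infty+1$ on $[0,1]^d$.

Define $h(p)=\eta\Delta F(p_1,\dots,p_d)$. On the simplex it is strongly convex, and $\norm{\nabla h}_\infty\le\eta\Delta(B+2)+M/16\le M$ if we take $c_n=1/(2B+4)$. Let $p^k=(x^k,1-\epsilon_k)$, so that $p^0$ is uniform. For $k<K$, up to a multiple of $\one$,
\[
\eta Q(p^k)+\nabla h(p^{k+1})-\nabla h(p^k)=\eta\Delta\,(\one+z^{k+1}-z^k,\,0).
\]
By Eq.~\eqref{eq:dyn}, this vector is nonnegative and vanishes on $\supp(p^{k+1})$. So Eq.~\eqref{eq:opt} holds, and $p^{k+1}$ is the unique PMD update of $p^k$. Since $p^K$ is not optimal, $K^*>K\ge2^{2^n}M/(\eta\Delta)$.
\end{proof}

\begin{remark}
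Take $\gamma=0$ and let $\eta\to0$. Comparing Theorem \ref{thm:lower} with the bound of Corollary \ref{cor:main} shows that any constant valid in part 1 of Theorem \ref{thm:main} is at least $2^{2^n}-8$. The best constant is therefore $2^{2^{\Theta(|\gA|)}}$. We have not tried to optimize the factor hidden in $\Theta$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{azizian} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: Local geometry vs.\ regularity vs.\ sharpness. arXiv:2211.08043, 2022.
\bibitem{daniilidis} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{Journal of Geometric Analysis}, 25, 2015.
\bibitem{johnson} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{NeurIPS}, 2023.
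\bibitem{khod} S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma and S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. \emph{IEEE Conference on Decision and Control}, 2021.
\bibitem{lan} G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198:1059--1106, 2023.
\bibitem{liwei} W. Li and K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026.
\bibitem{liwei2} W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.
\bibitem{homotopic} Y. Li, G. Lan and T. Zhao. Homotopic policy mirror descent: Policy convergence, algorithmic regularization, and improved sample complexity. \emph{Mathematical Programming}, 2023.
\bibitem{lin} D. Lin and Z. Zhang. On the convergence of policy in unregularized policy mirror descent. arXiv:2205.08176, 2022.
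\bibitem{liu} J. Liu, W. Li, D. Lin, K. Wei and Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. \emph{Journal of Machine Learning Research}, 26, 2025.
\bibitem{manselli} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geometriae Dedicata}, 38, 1991.
\bibitem{xiao} L. Xiao. On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23(282):1--36, 2022.
\bibitem{zhou} Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. arXiv:1706.05681, 2017.
\end{thebibliography}
\end{document}
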